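\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath, amssymb, amsfonts}
\usepackage{booktabs}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{\mathsf{E}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\meas}{\mathrm{meas}}
\newcommand{\EP}{\mathsf{N}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Mode Signalling in Integrated Sensing and Communication: Exact Conditions for Feedback Stabilisation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks what an integrated sensing and communication (ISAC) base station gives up when it chooses its mode without looking at its measurements. We use the model of Soleymani, Assaad, and Baras. It has a Gauss--Markov source with nondegenerate noise, and acknowledged Bernoulli sensing and communication links with success probabilities $\lambda_s$ and $\lambda_c<1$. The source learns the chosen mode even when a packet is lost, so a measurement-dependent mode is itself a message. For an unstable, stabilisable source, we prove that such policies achieve mean-square stability if and only if the Kalman filter with arrival probability $\lambda_s$ is stable and $\varphi(\nu)<1+(1-\lambda_c)^{-\nu/2}$ for every \emph{real} $\nu$ between one and the state dimension. Here $\varphi$ interpolates geometrically the products of the largest eigenvalue moduli. Checking integer $\nu$ is not enough. For a scalar source, the limit that the communication link places on the pole rises by exactly one. We also find the exponential growth rate of the optimal quadratic cost, and allow the mode to be erased at random. Signalling stabilises additional sources only when $\lambda_c<\lambda_s$. However, with noisy full-state measurements, it reduces the long-run optimal cost by an unbounded factor near the stability boundary even when $\lambda_c=\lambda_s$.
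\end{abstract}

\section{Introduction}
Integrated sensing and communication (ISAC) lets one base station both observe a vehicle and tell it what has been observed. When the vehicle relies on these reports for feedback control, the base station must decide in every time slot which of the two jobs to do. Soleymani, Assaad, and Baras~\cite{source} formulated this decision for a Gauss--Markov source with lossy links. They restricted the decision to depend on past modes and acknowledgements, which reduces the problem to one about two error covariances. Under a condition on the Bellman operator, they showed that the best such policy has a threshold form.

Their model has a feature that this restriction leaves unused. The source knows which mode was chosen, whether or not the operation succeeded. This is plausible in ISAC, since the target of the radar is also the receiver of the data, and recognising a waveform is easier than decoding it. A base station that consults its measurements can therefore inform the source by the act of sensing, or by a transmission that fails. This second channel is not free, because every slot spent on the symbol ``sense'' is a slot in which no packet can arrive. We ask how much the two channels can achieve together, and hence how much the restriction to covariance-based policies costs.

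\section{Related Work}
The question draws on three lines of research. Below, $\rho$ denotes the spectral radius of the source.

\subsubsection{ISAC in Feedback Loops}
Besides~\cite{source}, the choice between sensing and communicating has been optimised for age-based objectives~\cite{freshness,zanni}. Mean-square stability has been analysed for an ISAC drone loop with a linear controller~\cite{drone}, and in terms of the information supplied by sensing~\cite{sensinginfo}. These works do not use the mode to encode the value of the state.

\subsubsection{Stabilisation over Lossy and Rate-Limited Links}
Kalman filtering with lost measurements has a critical arrival probability~\cite{sinopoli}. It is governed by the directions that the received samples leave unobserved~\cite{park,marelli}. If a sensor sends its state estimate over a link with loss probability $q$, the condition is $\rho^2q<1$~\cite{gupta}. Over a noiseless one-bit link, the product of the unstable eigenvalue moduli must be less than two~\cite{nair,kostina}. General channels lead to anytime capacity regions~\cite{sahai}, which are rarely explicit. For random-rate and lossy Gaussian links there are explicit necessary conditions indexed by invariant subspaces~\cite{minero,xu}, and~\cite{xu} proves them sufficient for its channel in dimension two. In those models the quality of the link does not depend on the symbol sent. In ours it does, and the conditions from invariant subspaces are insufficient already in dimension two.

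\subsubsection{Information Carried by Scheduling Decisions}
For Gauss--Markov sources and reliable packets, symmetric triggering rules, whose silence leaves the estimate unchanged, are optimal in the settings of~\cite{lipsa,voi}. Asymmetric rules are useful in one-shot estimation over a collision channel, where a collision can be told from silence~\cite{vasconcelos}. This is the closest precedent that we know for the effect studied here. Stabilisation with one free symbol and several costly ones over a noiseless link is characterised in~\cite{pearson}. Stabilisation by timing alone is treated in~\cite{khojasteh} for a scalar plant without disturbances. That work, which concerns a random-delay channel, names mixed timing and payload strategies, vector plants, and disturbances as open directions. All three are present in our problem.

\subsection{Contributions and Outline}
We consider an unstable, stabilisable source with nondegenerate Gaussian noise and acknowledged i.i.d.\ links. Theorem~\ref{thm:1} gives the exact stabilisability condition, including the boundary case, and the growth rate of the optimal cost. It covers covariance-based and measurement-based policies, with arbitrary state and output matrices. For the former, the condition is the conjunction of the known sensing and communication conditions. For the latter, the communication condition is replaced by a weaker one that involves a fractional dimension, and which is new to our knowledge. Theorem~\ref{thm:2} assumes an output matrix of full column rank. It shows that the ratio between the long-run optimal costs of the two classes is unbounded, even under the assumption $\lambda_c\ge\lambda_s$ made in~\cite{source}. Section~\ref{sec:formulation} sets up the problem, Section~\ref{sec:main} states and proves the results, Section~\ref{sec:numerical} evaluates them on examples, and Section~\ref{sec:conclusion} concludes.

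\section{Problem Statement}\label{sec:formulation}
We follow the model of~\cite{source}, with one added parameter $\varepsilon$ that allows the source to miss the mode. The original model is the case $\varepsilon=0$.

\subsection{System Model}
The source has state $x_k\in\mathbb R^n$, input $a_k$, and dynamics
\begin{align}
x_{k+1}=Ax_k+Ba_k+w_k .
\end{align}
The pair $(A,B)$ is stabilisable, and $A$ has spectral radius $\rho>1$. In slot $k$ the base station senses ($u_k=0$) or communicates ($u_k=1$). The failure probabilities are $q_s=1-\lambda_s$ and $q_c=1-\lambda_c$. To realise them, let $\omega_0,\omega_1,\dots$ be i.i.d.\ and uniform on $[0,1)$. We set $\gamma_k=1$ if $u_k=0$ and $\omega_k\ge q_s$, or if $u_k=1$ and $\omega_k\ge q_c$. Otherwise $\gamma_k=0$.

Successful sensing gives the base station the measurement $y_{k+1}=Cx_{k+1}+v_{k+1}$. Successful communication gives the source the packet $z_{k+1}=(\check x_k,Q_k)$, which consists of the conditional mean and covariance of $x_k$ at the base station. In all other cases these variables equal $\varnothing$. Initially $y_0=Cx_0+v_0$ and $z_0=\varnothing$. The vectors $x_0$, $w_k$, $v_k$ are Gaussian with means $m_0,0,0$ and covariances $M_0,W,V\succ0$. All these vectors and all $\omega_k$ are mutually independent.

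Fix $\varepsilon$ with $0\le\varepsilon\le q_s$ and $\varepsilon<q_c$. Slot $k$ is \emph{blocked} if $\omega_k<\varepsilon$. In a blocked slot either operation fails, and the source cannot tell which was tried. The report $o_k$ equals $\varnothing$ in a blocked slot and $(u_k,\gamma_k)$ otherwise. Both parties know $o_k$ before slot $k+1$.

\subsection{Decision-Making Problem}
The relevant information sets are
\begin{gather*}
\mathcal I^s_k=\{o_{0:k-1},z_{0:k}\},\qquad
\mathcal I^b_k=\{u_{0:k-1},o_{0:k-1}\},\\
\mathcal F_k=\{\mathcal I^b_k,y_{0:k}\}.
\end{gather*}
We include $z_k$ in $\mathcal I^s_k$, as the estimator in~\cite[Prop.~1]{source} requires. The input $a_k$ is a measurable function of $\mathcal I_k^s$. An ISAC policy is \emph{covariance-based} if $u_k$ is a function of $\mathcal I^b_k$, which is the class used in~\cite{source}. It is \emph{measurement-based} if $u_k$ is a measurable function of $\mathcal F_k$.

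Fix constant weights $\Omega^x,\Omega^a\succ0$ and $\theta^s,\theta^c\ge0$. Let $\Upsilon_N^{\cov}$ and $\Upsilon_N^{\meas}$ be the infima, over the respective ISAC policies and all control policies, of
\begin{align*}
\frac1{N+1}\E\bigg[&\sum_{k=0}^{N+1}x_k^\top\Omega^xx_k+\sum_{k=0}^{N}a_k^\top\Omega^aa_k\\
&+\sum_{k=0}^{N}\big(\theta^s(1-u_k)+\theta^cu_k\big)\bigg].
\end{align*}
A class \emph{stabilises} the source if one of its policies, together with some control policy, gives $\sup_k\E[\|x_k\|^2+\|a_k\|^2]<\infty$. Matrix norms are operator norms, and $\underline w>0$ is the least eigenvalue of $W$.

In both classes $u_k$ and $a_k$ are $\mathcal F_k$-measurable. Hence, given $\mathcal F_k$, the state is Gaussian, and $(\check x_k,Q_k)$ follows the Kalman recursion with intermittent measurements. The source can compute $Q_k$, since sensing succeeds exactly when $o_k=(0,1)$. We write $\Phi(Q)=AQA^\top+W$ and
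\[
\iota_{k+1}=\check x_{k+1}-A\check x_k-Ba_k .
\]
Given $\mathcal F_k$ and $\omega_k$, this correction is centred Gaussian with covariance at most $\Phi(Q_k)$. Therefore
\begin{align}\label{eq:innov}
\E[\|\iota_{k+1}\|^4\mid\mathcal F_k,\omega_k]\le3\,(\tr\Phi(Q_k))^2,
\end{align}
and we always have $Q_{k+1}\preceq\Phi(Q_k)$.

\section{Main Results}\label{sec:main}
The answer is expressed through one index for each link.

\begin{definition}[Sensing Index]
Let $\mathcal N_t$ be the intersection of the subspaces $\ker CA^i$ over all $0\le i<t$ with $\omega_i\ge q_s$, an empty intersection being $\mathbb R^n$. Let $\Pi_t$ be the orthogonal projection onto $\mathcal N_t$. Define
\[
\beta_t=\E\|A^t\Pi_t\|^2,\qquad \beta=\inf_{t\ge1}\beta_t^{1/t}.
\]
\end{definition}

\begin{definition}[Signalling Index]
Let $\alpha_1\ge\dots\ge\alpha_n$ be the moduli of the eigenvalues of $A$, with multiplicity. Put $\psi_0=1-\varepsilon$ and $\psi_1=q_c-\varepsilon$. For real $\nu\in[1,n]$ and $j=\lceil\nu\rceil$, let
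\begin{align*}
\varphi(\nu)&=\alpha_1\cdots\alpha_{j-1}\,\alpha_j^{\nu-j+1},\\
g(\nu)&=\big(\psi_0^{-\nu/2}+\psi_1^{-\nu/2}\big)^{-2/\nu}.
\end{align*}
Define
\begin{align}\label{eq:kappa}
\kappa=\sup_{\nu\in[1,n]}\varphi(\nu)^{2/\nu}\big(\varepsilon+g(\nu)\big).
\end{align}
\end{definition}

Here $\psi_u$ is the probability that mode $u$ is seen and no packet arrives. For $\delta>0$, we write $\bar\varphi$ and $\bar\kappa$ for the same quantities computed from $\bar\alpha_i=\alpha_i+\delta$.

\begin{proposition}\label{prop:1}
We have $\beta=\lim_t\beta_t^{1/t}\ge\rho^2q_s$. If $C$ has full column rank, then $\beta_t=q_s^t\|A^t\|^2$ and $\beta=\rho^2q_s$. The supremum in~\eqref{eq:kappa} is attained, $\bar\kappa\downarrow\kappa$ as $\delta\downarrow0$, and $\rho^2\varepsilon<\kappa<\rho^2q_c$.
\end{proposition}

\begin{IEEEproof}
If $x\in\mathcal N_{t+t'}$, then $x\in\mathcal N_t$, and $A^tx$ lies in the copy of $\mathcal N_{t'}$ built from $\omega_t,\omega_{t+1},\dots$. Independence gives $\beta_{t+t'}\le\beta_t\beta_{t'}$, so the infimum is a limit by Fekete's lemma. With probability $q_s^t$ the intersection is empty and $\Pi_t=I$. If $C$ has full column rank, then $A^t\Pi_t=0$ in every other case. This proves the claims on $\beta$.

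The function maximised in~\eqref{eq:kappa} is the decreasing limit of its continuous counterparts for $\delta>0$. It is thus upper semicontinuous and attains its supremum. For $\zeta>\kappa$, the open sets on which these counterparts are below $\zeta$ increase to the compact set $[1,n]$. Hence $\bar\kappa<\zeta$ for small $\delta$. The last two inequalities follow from $\varphi(1)=\rho$, $\varphi(\nu)\le\rho^\nu$, and $0<g(\nu)<\psi_1$.
\end{IEEEproof}

Note that $\beta<1$ holds exactly when a Kalman filter that attempts to sense in every slot has bounded mean covariance. This follows from Steps~1 and~5 below. The corresponding critical value of $q_s$ is computed in~\cite{park}.

\begin{theorem}\label{thm:1}
In the setting of Section~\ref{sec:formulation}, let
\[
\chi^{\cov}=\max\{\beta,\rho^2q_c\},\qquad\chi^{\meas}=\max\{\beta,\kappa\}.
\]
For each class $\bullet\in\{\cov,\meas\}$, the following are equivalent: the class stabilises the source; $\sup_N\Upsilon_N^\bullet<\infty$; and $\chi^\bullet<1$. Moreover,
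\begin{align}\label{eq:rate}
\lim_{N\to\infty}(\Upsilon_N^\bullet)^{1/N}=\max\{1,\chi^\bullet\}.
\end{align}
In particular, for $\varepsilon=0$, measurement-based policies stabilise the source if and only if $\beta<1$ and
\begin{align}\label{eq:main}
\varphi(\nu)<1+(1-\lambda_c)^{-\nu/2}\quad\text{for all real }\nu\in[1,n].
\end{align}
\end{theorem}

Note that for a scalar source with $C\ne0$ and $\varepsilon=0$, both classes need $|A|<q_s^{-1/2}$. The remaining condition is
\[
|A|<q_c^{-1/2}\ \ (\cov),\qquad |A|<1+q_c^{-1/2}\ \ (\meas).
\]
At $\lambda_c=0$, condition~\eqref{eq:main} reduces to the one-bit data-rate condition. In general, the sensing and communication conditions decouple, although the two operations compete for the same slots. Since $\kappa<\rho^2q_c$, signalling relaxes the communication condition for every $\varepsilon<q_c$. If $\lambda_c\ge\lambda_s$, however, then $\beta\ge\rho^2q_c$, and the two classes stabilise the same sources. The next result shows that their costs can still be arbitrarily far apart.

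\begin{theorem}\label{thm:2}
Suppose in addition that $C$ has full column rank. Fix $\varepsilon<\rho^{-2}$ and $\bar q\in(\varepsilon,1]$ such that $\kappa<1$ at $q_c=\bar q$. The choice $\bar q=\rho^{-2}$ always qualifies. Let $\Sigma=\sum_{t\ge0}q_s^t\|A^t\|^2$. There are constants $c_1,c_2>0$, independent of $(q_s,q_c)$, such that for all $q_s\in[\varepsilon,\rho^{-2})$ and $q_c\in(\varepsilon,\bar q]$,
\begin{align}\label{eq:meascost}
c_1\Sigma\le\liminf_{N}\Upsilon^{\meas}_N\le\limsup_{N}\Upsilon^{\meas}_N\le c_2\Sigma,
\end{align}
and, if also $\rho^2q_c<1$,
\begin{align}\label{eq:covcost}
\liminf_{N}\Upsilon^{\cov}_N\ge\frac{c_1\Sigma}{1-\rho^2q_c}.
\end{align}
\end{theorem}

Note that the lower bound in~\eqref{eq:meascost} is due to sensing losses alone. With signalling, the lossy communication link and the sharing of slots together cost only a constant factor. On the line $q_s=q_c=q$, the best covariance-based policy is worse by a factor of order at least $(1-\rho^2q)^{-1}$ as $q\uparrow\rho^{-2}$.

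The proofs use two devices, one for the converse and one for the construction. The converse adapts the entropy-power method of~\cite{nair,minero} to a fractional dimension. The interpolation in $\varphi$ is that of Falconer's singular value function~\cite{falconer}.

\begin{definition}[Fractional Entropy Power]\label{def:ep}
Fix $\nu\in[1,n]$ with $\varphi(\nu)>0$. Let $j_1+1,\dots,j_2$ be all the indices $i$ with $\alpha_i=\alpha_{\lceil\nu\rceil}$. Write $\nu=\tau_1j_1+\tau_2j_2$ with $\tau_l\ge0$ and $\tau_1+\tau_2=1$. Let the rows of $R_l$ be an orthonormal basis of the real invariant subspace of $A^\top$ for its $j_l$ eigenvalues of largest modulus. With $h$ denoting differential entropy, define
\[
\EP(X)=\frac1{2\pi e}\exp\Big(\frac2\nu\sum_{l=1}^2\tau_l\,h(R_lX)\Big).
\]
If $j_1=0$, the term $l=1$ is omitted here and below.
\end{definition}

For the construction, choose a real basis $e_1,\dots,e_n$ with $e_i$ in the invariant subspace of $A$ for the eigenvalues of modulus $\alpha_i$. A \emph{box} with centre $\hat d$ and half-widths $b_i$ is the set $\{\hat d+\sum_it_ie_i:|t_i|\le b_i\}$. We scale the basis so that the \emph{initial box}, with $\hat d=0$ and all $b_i=1$, contains the unit ball.

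\begin{definition}[Cutting Rule]\label{def:cut}
Fix $\delta,\eta>0$. For a box held at time $t$, put $\xi_i=\bar\alpha_i^tb_i$ and
\[
U_t=\Big(\sum_i\xi_i^\eta\Big)^{2/\eta},\qquad f_i=\frac{\xi_i^\eta}{\sum_{i'}\xi_{i'}^\eta}.
\]
Let $j$ be the first index maximising $f_i$, and let $\nu=1/f_j\in[1,n]$. Cut side $j$ into a lower part $0$ and an upper part $1$, in the proportions
\[
p_u(\nu)=\big(g(\nu)/\psi_u\big)^{\nu/2},\qquad p_0(\nu)+p_1(\nu)=1.
\]
To describe a point of the box, the base station uses as its mode the label of a part containing the point, with ties resolved to $0$. If the slot is not blocked, both parties replace the box by that part.
\end{definition}

The larger part is assigned to communication, since its size matters only if the packet is lost. This resembles coding with letters of unequal cost~\cite{shannon}. Here the proportions also depend on $\nu$, which measures how many sides of the box are effectively long.

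\begin{IEEEproof}[Proof of Theorem~\ref{thm:1}]
There are seven steps. Steps~1--3 show that every policy in class $\bullet$ satisfies
\begin{align}\label{eq:lower}
\E\|x_k\|^2\ge\underline w\sum_{t=0}^{k-1}(\chi^\bullet)^t .
\end{align}
Steps~4--7 construct matching policies.

\smallskip
\noindent\textit{Step 1 (sensing bound):}
Let $\bar x_j=\sum_{i<j}A^{j-1-i}w_i$, and fix $k$. Let $\mathcal G$ be generated by $x_0$, the whole sequences $\omega$ and $v$, and the vectors $C\bar x_j$ with $1\le j<k$ and $\omega_{j-1}\ge q_s$. By induction on time, $y_{0:k-1}$, $u_{0:k-1}$, and $a_{0:k-1}$ are $\mathcal G$-measurable. So is $x_k-\bar x_k$. Thus every $\mathcal G$-measurable estimate of $x_k$, including zero, has mean-square error at least $\E\|\bar x_k-\E[\bar x_k|\mathcal G]\|^2$.

Given $\omega$, this conditional mean is linear in the listed vectors $C\bar x_j$. The coefficient of $w_{k-1-t}$ in the error therefore has the form $A^t-\sum_i\Gamma_iCA^i$, where $i$ ranges over $0\le i<t$ with $\omega_{k-1-t+i}\ge q_s$. This matrix agrees with $A^t$ on a subspace distributed as $\mathcal N_t$. The noise vectors are independent, so
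\begin{align}\label{eq:lowersense}
\E\|x_k\|^2\ge\underline w\sum_{t<k}\beta_t\ge\underline w\sum_{t<k}\beta^t .
\end{align}

\noindent\textit{Step 2 (communication bound without signalling):}
Under a covariance-based policy, all modes and reports are functions of $\omega$. For $t<k$, let $\mathcal E_t$ be the event that slots $k-1-t,\dots,k-1$ contain no successful sensing followed later by a successful communication. These events decrease with $t$.

For fixed $\omega\in\mathcal E_t$, the packets received by time $k$ use only measurements from earlier slots than these. Hence the packets and the inputs $a_{0:k-1}$ do not depend on $w_{k-1-t},\dots,w_{k-1}$. Taking the largest such $t$ for each $\omega$ gives
\begin{align}\label{eq:lowercov}
\E\|x_k\|^2\ge\underline w\sum_{t<k}\|A^t\|^2\Pr(\mathcal E_t).
\end{align}
Each mode is chosen independently of the current $\omega$-variable. The results of the sensing attempts in the window, and those of the communication attempts after the first sensing success, can therefore be drawn from two independent Bernoulli sequences. Let $T_s,T_c\ge1$ be the positions of their first successes. A successful pair takes at least $T_s+T_c$ slots, so
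\begin{align}\label{eq:pair}
\Pr(\mathcal E_t)\ge\Pr(T_s+T_c>t+1)\ge q_c^t.
\end{align}
Since $\|A^t\|\ge\rho^t$, this and Step~1 prove~\eqref{eq:lower} for $\bullet=\cov$.

\smallskip
\noindent\textit{Step 3 (communication bound with signalling):}
Let $\nu$ attain~\eqref{eq:kappa}, and use Definition~\ref{def:ep}. We have $R_lA=A_lR_l$ for a matrix $A_l$ with $|\det A_l|=\varphi(j_l)$, and $\varphi(\nu)=\prod_l\varphi(j_l)^{\tau_l}$. Moreover, $\EP(X)$ is the geometric mean, with weights $\tau_lj_l/\nu$, of the ordinary entropy powers
\[
\EP_l(X)=(2\pi e)^{-1}\exp\big(2h(R_lX)/j_l\big).
\]
It is thus translation invariant, and $\EP(X)\le\E\|X\|^2$ by the Gaussian maximum-entropy bound.

Entropy power is superadditive for sums of independent vectors~\cite[Ch.~17]{cover}. For $X$ independent of $w_k$, this gives $\EP_l(AX+w_k)\ge\varphi(j_l)^{2/j_l}\EP_l(X)+\underline w$. Weighted geometric means are superadditive by H\"older's inequality. Therefore
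\begin{align}\label{eq:epi}
\EP(AX+w_k)\ge\varphi(\nu)^{2/\nu}\EP(X)+\underline w .
\end{align}
The left side is at least $\underline w$ whatever the law of $X$, because adding an independent vector cannot decrease entropy.

Next, let $u$ be a binary variable with probabilities $P_0,P_1$, and let $X^u$ have the conditional law of $X$. Values of probability zero are omitted. Mutual information with $u$ is at most the entropy of $u$, so
\[
\sum_uP_u\,h(R_lX^u)\ge h(R_lX)+\sum_uP_u\log P_u .
\]
Two applications of Jensen's inequality now give
\begin{align}
\sum_uP_u\psi_u\EP(X^u)
&\ge\EP(X)\exp\Big(\!-\frac2\nu\sum_uP_u\log\frac{\psi_u^{-\nu/2}}{P_u}\Big)\notag\\
&\ge g(\nu)\,\EP(X).\label{eq:split}
\end{align}

Let $X$ have the law of $x_k$ given $\mathcal I_k^s$, and put $\EP^{(k)}=\EP(X)$. Almost surely $X$ has a finite second moment, since $x_k$ differs from the uncontrolled state by an $\mathcal I_k^s$-measurable vector. Its projections $R_lX$ have bounded densities, since $w_{k-1}$ is independent of $(x_{k-1},\mathcal I^s_k)$ and $M_0\succ0$. Both properties survive conditioning on $u=u_k$, so the entropies above are finite.

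The variable $\omega_k$ is independent of $(x_k,u_k,\mathcal I_k^s)$. With probability $\varepsilon$ the slot is blocked, and the source's conditional law of $x_k$ remains that of $X$. With probability $P_u\psi_u$ the source sees mode $u$ and no packet, and this law becomes that of $X^u$. Otherwise a packet arrives, and we use only $\EP^{(k+1)}\ge\underline w$. By~\eqref{eq:epi} and~\eqref{eq:split},
\[
\E[\EP^{(k+1)}\mid\mathcal I_k^s]\ge\kappa\,\EP^{(k)}+\underline w .
\]
Hence $\E\|x_k\|^2\ge\E\EP^{(k)}\ge\underline w\sum_{t<k}\kappa^t$. With Step~1, this proves~\eqref{eq:lower} for $\bullet=\meas$.

\smallskip
\noindent\textit{Step 4 (one cut):}
Fix $\zeta>\zeta_0>\chi^{\meas}$. By Proposition~\ref{prop:1}, we can choose $\delta$ with $\bar\kappa<\zeta_0$ and $\bar\alpha_1^2q_s<\zeta_0$.

In a slot that uses the cutting rule, $\xi_i$ is multiplied by $e^{l_i}$. Here $l_i=\log\bar\alpha_i$, with $\log p_u(\nu)$ added when $i=j$ and the slot is not blocked. The functions $p_u$ are positive and continuous on $[1,n]$. Hence $|l_i|\le\Lambda$ for a constant $\Lambda$ independent of $\eta$.

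Hoeffding's lemma~\cite{hoeffding} states that $\log\E e^{\eta l}\le\eta\E l+\eta^2\Lambda^2/2$ whenever $|l|\le\Lambda$. Applied with the probabilities $f_i$, it gives
\[
\frac{U_{t+1}}{U_t}=\Big(\sum_if_ie^{\eta l_i}\Big)^{2/\eta}\le\exp\Big(2\sum_if_il_i+\eta\Lambda^2\Big).
\]
The numbers $\nu f_i$ lie in $[0,1]$ and sum to $\nu$. As the $\bar\alpha_i$ are in decreasing order, $\sum_i\nu f_i\log\bar\alpha_i\le\log\bar\varphi(\nu)$. The ratio is therefore at most $e^{\eta\Lambda^2}\bar\varphi(\nu)^{2/\nu}$ in a blocked slot. In an unblocked slot this bound gains the factor $p_u(\nu)^{2f_j}=g(\nu)/\psi_u$.

Whichever mode is chosen, the expectation given the information of the base station thus satisfies
\begin{align}
\E\big[U_{t+1}\mathbf 1\{\text{no packet}\}\big]
&\le e^{\eta\Lambda^2}\bar\varphi(\nu)^{2/\nu}\big(\varepsilon+g(\nu)\big)U_t\notag\\
&\le\zeta_0U_t,\label{eq:cut}
\end{align}
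where we now fix $\eta$ so that $e^{\eta\Lambda^2}\bar\kappa\le\zeta_0$. In a slot with no cut, $U_{t+1}\le\bar\alpha_1^2U_t$.

Finally, $\|A^te_i\|/\bar\alpha_i^t$ is bounded in $t$, and $\xi_i\le\sqrt{U_t}$. Hence there is a constant $c_0$ such that every point $\bar d$ of the box obeys
\begin{align}\label{eq:box}
\|A^t(\bar d-\hat d)\|\le c_0\sqrt{U_t}.
\end{align}

\noindent\textit{Step 5 (reserved sensing slots):}
Divide time into epochs of $L$ slots, with $L$ large. We describe one epoch and relabel its slots $0,\dots,L-1$. In Steps~5 and~6, expectations are conditional on the information of the base station at its start, and a prime marks a value at its end. The letter $c$ denotes finite constants that may depend on $L$.

Call slot $t$ \emph{reserved} if $\mathcal N_t\not\subseteq\ker CA^t$. The base station senses in every reserved slot. We have $\mathcal N_{t+1}\ne\mathcal N_t$ exactly when slot $t$ is reserved and sensing succeeds. Both parties can therefore compute $\mathcal N_t$, and at most $n$ reserved slots succeed in an epoch.

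Let $S$ be the set of successful reserved slots $t\le L-2$. Then $\mathcal N_{L-1}=\bigcap_{t\in S}\ker CA^t$. Hence there are matrices $\Gamma_t$, depending only on $S$, with
\[
A^{L-1}(I-\Pi_{L-1})=\sum_{t\in S}\Gamma_tCA^t .
\]
For a fixed set $S$, estimate $x_L$ by $\sum_{t\in S}\Gamma_ty_{t+1}$ plus the known offset that removes the bias. The error is $A^{L-1}\Pi_{L-1}A(x_0-\check x_0)$ plus independent noise. The covariance of this noise is bounded, because there are finitely many sets $S$.

The matrix $Q'$ is a deterministic function of the initial covariance $Q$ and the set of slots with successful sensing. This function is the least error covariance for that fixed set, and it decreases when the set grows. Thus $\tr Q'\le\|A^{L-1}\Pi_{L-1}\|^2\|A\|^2\tr Q+c$, whatever is done in the other slots. Put $\sigma^2=1+\tr Q$. Since $\beta<\zeta$, for large $L$ we obtain
\begin{align}\label{eq:Qdrift}
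\E\sigma'^2\le\|A\|^2\beta_{L-1}\sigma^2+c\le\zeta^L\sigma^2+c .
\end{align}

\noindent\textit{Step 6 (signalling in the other slots):}
Both parties keep an estimate $\hat x$ and a scale $r>0$, which start at $m_0$ and $1$ in the first epoch. Within an epoch, $\hat x$ is propagated by $\hat x\mapsto A\hat x+Ba$. At the start of the epoch, let
\[
d=\check x-\hat x,\qquad Z=r^2+\|d\|^4/r^2\ \ge\ \max\{r^2,\|d\|^2\}.
\]
A functional of this type was used in~\cite{nair} to handle quantiser overflow.

Let $\ell$ be the least integer $\ell\ge0$ with $\|d\|\le2^\ell r$. In the unreserved slots, the base station first sends a header containing $\min\{\ell,L^2+1\}$. It uses $\lceil\log_2(L^2+2)\rceil$ bits, each sent as a mode and repeated until it is not blocked. In the remaining unreserved slots, it applies the cutting rule to the point $\bar d=d/(2^\ell r)$. The box is the initial box at $t=0$, and it changes only through these cuts.

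Let $I_t$ indicate that no packet arrived in slots $0,\dots,t-1$. Let $D_t$ be $\dim\mathcal N_t$ plus the number of header bits still outstanding. Choose $K>1$, independent of $L$, with $\bar\alpha_1^2(q_s+1/K)\le\zeta_0$. In one slot, the conditional expectation of $I_tU_tK^{D_t}$ is multiplied by at most
\begin{itemize}
\item $\bar\alpha_1^2(q_s+1/K)$ in a reserved slot;
\item $\bar\alpha_1^2(\varepsilon+1/K)$ in a header slot;
\item $\zeta_0$ in a cutting slot, by~\eqref{eq:cut}.
\end{itemize}
Each factor is at most $\zeta_0$. With $G=c_0\sqrt{U_L}$, it follows that
\begin{align}\label{eq:G}
\E[I_LG^2]\le c_0^2\,n^{2/\eta}K^{n+\lceil\log_2(L^2+2)\rceil}\zeta_0^L=o(\zeta^L).
\end{align}

At the end of the epoch, the estimate is updated, and numbers $X,Y$ are defined, in one of four ways.
\begin{enumerate}
\item A packet arrived. Then $\hat x'$ is the estimate in the first such packet, propagated with the known inputs. Put $X=Y=0$.
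\item No packet arrived and the header is incomplete. The propagated estimate is kept. Put $X=G\|d\|$ and $Y=Gr$.
\item No packet arrived, the header is complete, and $\ell\le L^2$. The vector $2^\ell rA^L\hat d$ is added to the propagated estimate. Put $X=Y=2^\ell rG$.
\item No packet arrived, the header is complete, and $\ell>L^2$. The propagated estimate is kept. Put $X=\|A^L\|\|d\|$ and $Y=2^{L^2}r\|A^L\|$.
\end{enumerate}
The source knows $Y$ and $\sigma$, and the new scale is $r'=Y+\sigma$.

Let $\Delta=\sum_{t=1}^L\|A^{L-t}\|\|\iota_t\|$. In every case $\|d'\|\le X+\Delta$. In cases~2 and~3 this uses~\eqref{eq:box}, noting that in case~2 the box is still the initial one. By~\eqref{eq:innov}, $\E\Delta^4\le c\sigma^4$. With the convention $0/0=0$, we get
\[
Z'\le8\big(Y^2+X^4/Y^2\big)+2\sigma^2+8\Delta^4/\sigma^2 .
\]
The bracket is zero in case~1 and equals $G^2Z$ in case~2. In case~3 it is at most $8G^2Z$, because $2^\ell r\le2\max\{r,\|d\|\}$. In case~4 it is at most $2\cdot4^{-L^2}\|A^L\|^2Z$, because $\|d\|>2^{L^2}r$. By~\eqref{eq:G}, for large $L$,
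\begin{align}\label{eq:Zdrift}
\E Z'\le\zeta^LZ+c\sigma^2 .
\end{align}

For the covariance-based class, take $\zeta>\chi^{\cov}$, keep Step~5, and communicate in every unreserved slot. The estimate is corrected only as in case~1. The argument above, applied to $I_tK^{\dim\mathcal N_t}$, gives
\[
\E I_L\le K^n\max\{q_s+1/K,\,q_c\}^L .
\]
Also $\|d'\|^2\le2I_L\|A^L\|^2\|d\|^2+2\Delta^2$. Choosing $K$ and then $L$ large yields~\eqref{eq:Zdrift} with $Z=\|d\|^2$.

\smallskip
\noindent\textit{Step 7 (closing the loop):}
Within an epoch, the conditional mean of $\|x_k-\hat x_k\|^2$ is at most $c(Z+\sigma^2)$. Iterating~\eqref{eq:Qdrift} and~\eqref{eq:Zdrift} shows that $\E\|x_k-\hat x_k\|^2$ is bounded if $\zeta<1$, and is $O((1+k)\zeta^k)$ if $\zeta>1$. Choose $F$ with $A-BF$ Schur stable, and let $a_k=-F\hat x_k$. Then
\begin{align}\label{eq:loop}
x_{k+1}=(A-BF)x_k+BF(x_k-\hat x_k)+w_k .
\end{align}
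By Minkowski's inequality, the same bounds hold for $\E\|x_k\|^2$ and $\E\|a_k\|^2$.

If $\chi^\bullet<1$, we may take $\zeta<1$. The class then stabilises the source, and this implies that $\Upsilon^\bullet_N$ is bounded. If $\chi^\bullet\ge1$, then~\eqref{eq:lower} gives $\E\|x_k\|^2\ge\underline wk$ for every policy, so $\Upsilon^\bullet_N\to\infty$. This proves the equivalences. Letting $\zeta\downarrow\max\{1,\chi^\bullet\}$ gives the upper bound in~\eqref{eq:rate}. The lower bound follows from~\eqref{eq:lower} at $k=N+1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:2}]
There are three steps, in which no constant depends on $(q_s,q_c)$. The choice $\bar q=\rho^{-2}$ qualifies by Proposition~\ref{prop:1}. Let $m$ be the size of the largest Jordan block among the eigenvalues of modulus $\rho$. Then $\|A^t\|$ lies between two positive multiples of $(1+t)^{m-1}\rho^t$, so
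\begin{align}\label{eq:jordan}
\sum_{i\le t}\|A^i\|^2\le c\|A^t\|^2,\qquad\rho^j\|A^i\|\le c\|A^{i+j}\|.
\end{align}

\noindent\textit{Step 1 (lower bounds):}
Averaging~\eqref{eq:lowersense} over $k$ and using Proposition~\ref{prop:1} gives the lower bound in~\eqref{eq:meascost}. In~\eqref{eq:pair}, the disjoint events $\{T_s=i+1,\ T_c>j\}$ with $i+j=t$ give
\[
\Pr(\mathcal E_t)\ge\lambda_s\sum_{i+j=t}q_s^iq_c^j .
\]
Insert this in~\eqref{eq:lowercov}, use~\eqref{eq:jordan} and $\lambda_s>1-\rho^{-2}$, and average over $k$. The resulting double sum is a constant times $\Sigma\sum_j(\rho^2q_c)^j$, which proves~\eqref{eq:covcost}.

\smallskip
\noindent\textit{Step 2 (a uniformly stable policy):}
Consider the signalling epoch of Step~6 with no reserved slots, so that $D_t$ counts only header bits. Design it for $q_c=\bar q$, with $\kappa<\zeta_0<\zeta<1$. The requirements involving $q_s$ disappear. We only need $\bar\alpha_1^2(\varepsilon+1/K)\le\zeta_0$, which can be met because $\bar\alpha_1^2\varepsilon<\bar\kappa$. Inequality~\eqref{eq:cut} remains true when the actual $q_c$ is smaller than $\bar q$. Thus~\eqref{eq:Zdrift} holds with $L$, $\zeta$, and $c$ independent of $(q_s,q_c)$.

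The policy runs in cycles. A cycle starts with values $d,r,Z,\sigma$, and we put $H=Z+\sigma^2$. The base station first senses until it succeeds. This takes $T$ slots, where
\[
\Pr(T=t)\le q_s^{t-1}\le\rho^{-2(t-1)} .
\]
Meanwhile $\hat x$ is propagated. The scale is then reset to $\|A^T\|(r+\sigma)$. The cycle ends with $b=b_0+\lfloor T/(2L)\rfloor$ signalling epochs, so a long sensing outage is followed by proportionally more signalling.

Let $Z_j$ and $\sigma_j$ be the values after $j$ of these epochs. Condition on the start of the cycle and on $T$. After the sensing phase, $d$ has become $A^Td+\iota$, where $\E\|\iota\|^4\le c\|A^T\|^4\sigma^4$ by~\eqref{eq:innov} and~\eqref{eq:jordan}. Hence $\E Z_0\le c\|A^T\|^2H$. At that time $Q\preceq(C^\top V^{-1}C)^{-1}$, so $\sigma_j^2\le c\|A^{jL}\|^2$. Iterating~\eqref{eq:Zdrift} gives
\begin{align}\label{eq:cycle}
\E[Z_j+\sigma_j^2]\le c\,\zeta^{jL}\|A^T\|^2H+c\|A^{jL}\|^2
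\end{align}
for $j\le b$, with $c$ independent of $b_0$.

Set $j=b$ and average over $T$, noting that $(b_0-1)L+T/2\le bL\le b_0L+T/2$. The coefficient of $H$ is at most
\[
c\,\zeta^{(b_0-1)L}\sum_{t\ge1}(1+t)^{2m}\zeta^{t/2}.
\]
Fix $b_0$ so that this is at most $1/2$. The other term has mean at most a constant times $\sum_t(1+t)^{2m}\rho^{-t}<\infty$. Thus the next value of $H$ has conditional mean at most $H/2+c$. It follows that $\E H$ is bounded uniformly over all cycles.

\smallskip
\noindent\textit{Step 3 (cost):}
Condition again on the start of a cycle and on $T$. In slot $t<T$ of the sensing phase, the mean of $\|x-\hat x\|^2$ is at most $c\|A^t\|^2H$. In each slot of an epoch, it is at most a constant times the corresponding bound~\eqref{eq:cycle}. By~\eqref{eq:jordan}, the total over the cycle is at most $c\|A^T\|^2H+c\|A^{bL}\|^2$.

The length $T$ is independent of $H$, and $\E\|A^T\|^2\le\|A\|^2\Sigma$. Since $\Sigma\ge1$, the expected total over any cycle is at most $c\Sigma$. The first $N+1$ cycles cover the first $N+1$ slots, so
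\[
\sum_{k=0}^N\E\|x_k-\hat x_k\|^2\le c(N+1)\Sigma .
\]
Take $a_k=-F\hat x_k$ as before. The stable system~\eqref{eq:loop} has finite $\ell_2$ gain, and the mode costs are bounded. The upper bound in~\eqref{eq:meascost} follows.
\end{IEEEproof}

\section{Numerical Examples}\label{sec:numerical}
The values in this section are evaluations of the formulas above; no simulation is involved. We take $B=C=I$, and $\varepsilon=0$ unless stated otherwise.

First let $A=2.5$ and $(\lambda_s,\lambda_c)=(0.9,0.75)$, so that $\beta=0.625$. Packets alone require $|A|<2$, and so does the mode used alone as a one-bit link. The optimal covariance-based cost grows at the exponential rate $\chi^{\cov}=1.5625$. Used together, packets and modes allow $|A|<3$. The cutting rule assigns one third of the interval to sensing and two thirds to communication. The expected squared width, counted as zero after a packet, is then multiplied by
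\[
(2.5/3)^2=\tfrac14\,(5/3)^2=25/36
\]
in either mode. With $\varepsilon=0.05$, so that one lost packet in five goes unnoticed, we get $\kappa\approx0.90$. The source is still stabilisable.

Next let $A=\operatorname{diag}(4.9,\,3.4)$ and $(\lambda_s,\lambda_c)=(0.99,15/16)$, so that $\beta=0.2401$. Table~\ref{tab:1} evaluates~\eqref{eq:main}. Each coordinate could be stabilised on its own, and the two-dimensional volume condition also holds. Nevertheless no policy stabilises the source, because the condition fails at $\nu=3/2$. The failure is exact, since $4.9^2\cdot3.4=81.634>81$. Informally, controlling the longest side calls for cuts in the ratio $1:4$, whereas controlling the area calls for $1:16$, and a single policy must do both.

\begin{table}[t]
\centering
\caption{Condition~\eqref{eq:main} for $A=\operatorname{diag}(4.9,3.4)$ and $q_c=1/16$.}
\label{tab:1}
\begin{tabular}{cccc}
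\toprule
$\nu$ & $\varphi(\nu)$ & $1+q_c^{-\nu/2}$ & Satisfied\\
\midrule
$1$ & $4.9$ & $5$ & yes\\
$3/2$ & $9.035\ldots$ & $9$ & no\\
$2$ & $16.66$ & $17$ & yes\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}
We have determined which Gauss--Markov sources a sense-or-transmit base station can stabilise over acknowledged Bernoulli links when the source observes its mode. Letting the mode depend on the measurements replaces the usual packet-loss condition by a weaker family of conditions, indexed by a real dimension. With noisy full-state measurements, it also improves the long-run optimal cost by an unbounded factor near the stability boundary, even for equally reliable links. Our policies attain the stability limit, but we do not claim that they minimise the finite-horizon cost. The analysis allows the mode to be erased, with the erasure known at both ends. The case in which one mode can be mistaken for the other is not covered.

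\end{document}
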